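# An Exact Condition on the Relaxation Parameters of a Projection Method for Variational Inequality and Nonexpansive Fixed Point Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Wang, Li, and Kou, in which a Solodov–Svaiter step is followed by a Mann step with parameter $\alpha_k\in[0,1)$, is studied for a monotone Lipschitz variational inequality and a nonexpansive fixed point problem that have a common solution. The sequences $\{\alpha_k\}$ for which the iterates converge weakly to a common solution of every such pair of problems are determined exactly. The classical condition $\sum\alpha_k(1-\alpha_k)=\infty$ is not sufficient: whenever $\alpha_k\to0$, there is a problem on which the iterates have two distinct weak cluster points. The classical condition is shown to suffice if the solution set of the variational inequality is boundedly compact or the nonexpansive mapping is affine.

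## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $\Omega\subset H$, and a mapping $f:\Omega\to H$. The variational inequality $\mathrm{VI}(f,\Omega)$ asks for a point $p\in\Omega$ with

$$\langle f(p),x-p\rangle\ge0,\quad\forall x\in\Omega.\tag{1}$$

We write $\Omega^*$ for its solution set. Given a nonexpansive mapping $S:\Omega\to\Omega$ with fixed point set $F(S)$, we look for a point of $\Gamma:=F(S)\cap\Omega^*$.

Many projection methods for (1) descend from the extragradient method of Korpelevich [1]. Solodov and Svaiter [2] used a line search to find a half-space separating the current point from $\Omega^*$, and projected onto its intersection with $\Omega$. To reach $\Gamma$, one follows a step $x_k\mapsto t_k$ for (1) by a Mann step

$$x_{k+1}=\alpha_kx_k+\lambda_kSt_k,\qquad\lambda_k:=1-\alpha_k.\tag{2}$$

Takahashi and Toyoda [3] did this with a projected gradient step, Nadezhkina and Takahashi [4] with an extragradient step, and Censor, Gibali, and Reich [5] with a subgradient extragradient step. Wang, Li, and Kou [6, Theorem 9] used the Solodov–Svaiter step and obtained weak convergence for monotone Lipschitz $f$. All four papers keep $\alpha_k$ in a compact subinterval of $(0,1)$. Later work on related methods has enlarged the classes of mappings, for instance to pseudomonotone weakly continuous $f$ [7], uniformly continuous $f$ [8], and quasi-nonexpansive $S$ [9].

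For the Mann iteration alone, that is, for $t_k=x_k$, much less is needed. By the results of Groetsch [10] and Reich [11], the condition $\sum\alpha_k\lambda_k=\infty$ suffices. This remains true under summable errors [12]. In (2), however, the basic estimate controls only $\sum\lambda_k\|x_k-t_k\|^2$, and the map $x_k\mapsto t_k$ need not be nonexpansive.

In this paper we find the exact range of parameters for the method of [6]. For $\{\alpha_k\}\subset[0,1)$, consider three conditions of increasing strength:

**(C1)** $\sum_k\lambda_k=\infty$.

**(C2)** $\sum_k\alpha_k\lambda_k=\infty$.

**(C3)** $\sum_k\lambda_k=\infty$, and there is $K>0$ such that

$$\sum_{k=m}^n\lambda_k\le K\Big(1+\sum_{k=m}^n\alpha_k\lambda_k\Big),\quad\forall m\le n.\tag{3}$$

Our main result is that *the iterates converge weakly to a point of $\Gamma$, for all monotone Lipschitz $f$ and nonexpansive $S$ with $\Gamma\ne\emptyset$ and all starting points, if and only if* (C3) *holds*. In the same sense, (C2) is the exact condition for a weak cluster point in $\Gamma$, and (C1) is the exact condition for weak convergence of the weighted means to a point of $\Gamma$. If $\Omega^*$ is boundedly compact or $S$ is affine, then (C2) already gives weak convergence of the whole sequence.

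Condition (C3) covers the parameters of [6]. It also covers $\alpha_k=1-1/(k+2)$, and the sequence that equals $1/2$ at the multiples of a fixed integer and $0$ elsewhere. It fails whenever $\alpha_k\to0$, however slowly. Thus the Groetsch–Reich theorem does not extend to this method. To our knowledge, neither this failure nor the characterization has appeared before.

The sufficiency of (C3) is elementary, and most of the work lies in its necessity, because a counterexample must respect the distance between every two points at which $S$ is evaluated. We prove the positive results under assumptions on $f$ of the kind used in [7, 8], and claim no novelty for those assumptions. The ergodic argument follows Baillon [13], and the way we pass from a weighted sum to a limit is familiar from subgradient methods [14]. The device of prescribing a nonexpansive map along a slowing orbit and then extending it is due to Genel and Lindenstrauss [15]; see Bauschke and Tung [16] for a recent version. The orbits in those two papers do converge weakly.

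Section 2 collects the tools. Section 3 states the algorithm and proves the convergence theorems. Section 4 shows that their parameter conditions cannot be weakened.

## 2. Preliminary and Basic Results

We write $\rightharpoonup$ for weak convergence and $P_X$ for the projection onto a nonempty closed convex set $X$. The letters $C$ and $c$ denote positive constants that may change from line to line. The first four lemmas are standard; see [17].

**Lemma 1.** *The mapping $P_X$ is nonexpansive, and for $x\in H$ and $y\in X$,*

$$\langle x-P_Xx,y-P_Xx\rangle\le0,\qquad\|P_Xx-y\|^2\le\|x-y\|^2-\|x-P_Xx\|^2.$$

**Lemma 2** (Demiclosedness principle). *If $S:\Omega\to\Omega$ is nonexpansive, then $F(S)$ is closed and convex. If $x_k\in\Omega$, $x_k\rightharpoonup p$, and $x_k-Sx_k\to0$, then $p\in F(S)$.*

**Lemma 3.** *Suppose that $\|x_{k+1}-p\|\le\|x_k-p\|$ for all $k$ and all $p\in X$. Then $P_Xx_k$ converges strongly to some $x^*\in X$. Consequently, by Lemma 1,*

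$$\limsup_{k\to\infty}\langle x_k-x^*,p-x^*\rangle\le0,\quad\forall p\in X,\tag{4}$$

*and any weak cluster point of $\{x_k\}$ that lies in $X$ equals $x^*$.*

**Lemma 4** (Kirszbraun–Valentine). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Recall that $f$ is monotone if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in\Omega$. It is pseudomonotone if $\langle f(y),x-y\rangle\ge0$ implies $\langle f(x),x-y\rangle\ge0$. The projected residual is $r(x):=x-P_\Omega(x-f(x))$. Lemma 1 gives

$$\langle f(x),r(x)\rangle\ge\|r(x)\|^2,\quad\forall x\in\Omega.\tag{5}$$

**Definition 5.** The problem $(H,\Omega,f,S)$ is *admissible* if $S:\Omega\to\Omega$ is nonexpansive, $\Gamma\neq\emptyset$, $f$ is uniformly continuous on bounded subsets of $\Omega$, and $f$ is either monotone or both pseudomonotone and sequentially weak-to-weak continuous.

Since $\Omega$ is convex, such an $f$ is bounded on bounded sets. We include a proof of the following known facts for completeness.

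**Lemma 6.** *For an admissible problem,*

$$\Omega^*=\{p\in\Omega\mid\langle f(v),v-p\rangle\ge0,\ \forall v\in\Omega\},\tag{6}$$

*so $\Omega^*$ is closed and convex. If $x_j\in\Omega$, $x_j\rightharpoonup p$, and $r(x_j)\to0$, then $p\in\Omega^*$.*

*Proof.* Pseudomonotonicity gives one inclusion in (6). The other follows by letting $v\to p$ along segments.

For the second assertion, Lemma 1 gives $\langle r(x_j)-f(x_j),v-x_j+r(x_j)\rangle\le0$, and hence

$$\liminf_{j\to\infty}\langle f(x_j),v-x_j\rangle\ge0,\quad\forall v\in\Omega.\tag{7}$$

Suppose that $\langle f(p),v-p\rangle<0$ for some $v\in\Omega$. Moving $v$ toward $p$, we may assume that $w=(p+v)/2$ satisfies $\langle f(w),w-p\rangle<0$. Then $\langle f(w),x_j-w\rangle$ has a positive limit. If $f$ is monotone, this contradicts (7) at $w$. In the other case, $\langle f(x_j),w-x_j\rangle\le0$ for large $j$, so

$$\langle f(x_j),v-x_j\rangle\le\langle f(x_j),v-w\rangle\to\tfrac12\langle f(p),v-p\rangle<0.$$

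This contradicts (7) at $v$. $\square$

## 3. The Algorithm and Its Convergence Analysis

We first recall the method of [6], with a wider range of parameters.

**Algorithm A.** *Step 0.* Choose $\delta,\gamma\in(0,1)$, $\{\alpha_k\}\subset[0,1)$, and $x_0\in\Omega$. Set $k=0$.

*Step 1.* Put $y_k=P_\Omega(x_k-f(x_k))$. Let $\eta_k$ be the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ such that

$$\langle f(x_k-\eta r(x_k)),r(x_k)\rangle\ge\delta\|r(x_k)\|^2,\tag{8}$$

and put

$$z_k=x_k-\eta_kr(x_k),\qquad H_k=\{x\in\Omega\mid\langle f(z_k),x-z_k\rangle\le0\},\qquad t_k=P_{H_k}x_k.$$

*Step 2.* Compute $x_{k+1}$ by (2), increase $k$ by one, and return to Step 1.

**Remark 7.** The line search terminates by (5) and continuity. We omit the stopping test $r(x_{k+1})=0$ of [6], since it can be met outside $F(S)$. If $r(x_k)=0$, then simply $t_k=x_k$. The value $\alpha_k=1$ is excluded only because it leaves the iterate unchanged.

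Throughout, we put $\mu_k:=\min\{\alpha_k,\lambda_k\}$, so that $\alpha_k\lambda_k\le\mu_k\le2\alpha_k\lambda_k$.

**Theorem 8.** *Let the problem be admissible. Then*

$$\|t_k-p\|^2\le\|x_k-p\|^2-\|x_k-t_k\|^2,\quad\forall p\in\Omega^*,\tag{9}$$

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\lambda_k\|x_k-t_k\|^2-\alpha_k\lambda_k\|x_k-St_k\|^2,\quad\forall p\in\Gamma.\tag{10}$$

*If* (C1) *holds, then $x_k-y_k\to0$, $x_k-t_k\to0$, and all weak cluster points of $\{x_k\}$ lie in $\Omega^*$.*

*Proof.* By (6), $\Omega^*\subset H_k$, so Lemma 1 gives (9). For $p\in\Gamma$ we have $\|St_k-p\|\le\|t_k-p\|$ and

$$\|x_{k+1}-p\|^2=\alpha_k\|x_k-p\|^2+\lambda_k\|St_k-p\|^2-\alpha_k\lambda_k\|x_k-St_k\|^2.$$

This proves (10). Hence

$$\sum_k\lambda_k\|x_k-t_k\|^2<\infty,\qquad\sum_k\alpha_k\lambda_k\|x_k-St_k\|^2<\infty.\tag{11}$$

All the generated points lie in a bounded convex subset of $\Omega$, on which $\|f\|\le M$ for some $M>0$. In particular, $\|x_{k+1}-x_k\|\le C\lambda_k$.

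Fix $\varepsilon>0$ and let $I=\{k\mid\|r(x_k)\|\ge\varepsilon\}$. By uniform continuity, there is $\bar\eta\in(0,1]$ such that

$$\|f(x_k-\eta r(x_k))-f(x_k)\|\le(1-\delta)\varepsilon$$

for all $k$ and all $\eta\in[0,\bar\eta]$. For $k\in I$, each such $\eta$ satisfies (8) by (5), so $\eta_k\ge\gamma\bar\eta$. Since $t_k\in H_k$,

$$M\|x_k-t_k\|\ge\langle f(z_k),x_k-z_k\rangle\ge\delta\gamma\bar\eta\varepsilon^2,\quad\forall k\in I.$$

Thus $\sum_{k\in I}\lambda_k<\infty$, and by (C1) infinitely many indices lie outside $I$. If $n$ is the first such index with $n\ge m$, then

$$\|x_m-x_n\|\le C\sum_{k\in I,\,k\ge m}\lambda_k\to0\quad(m\to\infty).$$

As $r$ is uniformly continuous on bounded sets, $\limsup_m\|r(x_m)\|\le\varepsilon$. Therefore $x_k-y_k=r(x_k)\to0$. Since $z_k\in H_k$, we also have $\|x_k-t_k\|\le\|r(x_k)\|\to0$. Lemma 6 gives the last assertion. $\square$

By (10) and Lemma 3, the strong limit $x^*:=\lim_kP_\Gamma x_k$ exists. We put

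$$d_k:=\|x_k-Sx_k\|,\qquad\bar x_n:=\frac{\sum_{k=0}^n\lambda_kx_k}{\sum_{k=0}^n\lambda_k}.$$

Under (C1), Theorem 8 and Lemmas 2 and 3 show that

$$k_j\to\infty\ \text{ and }\ d_{k_j}\to0\quad\Longrightarrow\quad x_{k_j}\rightharpoonup x^*.\tag{12}$$

**Theorem 9.** *Let the problem be admissible.*

(i) *Under* (C1), $\bar x_n\rightharpoonup x^*$.

(ii) *Under* (C2), *$\liminf_kd_k=0$, and a subsequence of $\{x_k\}$ converges weakly to $x^*$.*

(iii) *Under* (C3), *$d_k\to0$, and $\{x_k\}$, $\{y_k\}$, $\{t_k\}$ all converge weakly to $x^*$.*

*Proof.* (i) Let $p$ be a weak cluster point of the bounded sequence $\{\bar x_n\}$. By Theorem 8 and (6), $\liminf_k\langle f(v),v-x_k\rangle\ge0$ for every $v\in\Omega$. Averaging and using (6) again gives $p\in\Omega^*$.

Next, $\|x_{k+1}-Sp\|^2\le\alpha_k\|x_k-Sp\|^2+\lambda_k\|t_k-p\|^2$. Since $x_k-t_k\to0$, it follows that

$$\|x_{k+1}-Sp\|^2-\|x_k-Sp\|^2\le\lambda_k\big(2\langle x_k-p,Sp-p\rangle-\|Sp-p\|^2+o(1)\big).$$

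Sum over $k\le n$, divide by $\sum_{k\le n}\lambda_k$, and pass to the limit along the subsequence defining $p$. This gives $Sp=p$, so $p\in\Gamma$. Averaging (4) now gives $p=x^*$.

(ii) By (11) and (C2), $\liminf_k\|x_k-St_k\|=0$. Now use $x_k-t_k\to0$ and (12).

(iii) Since $S$ is nonexpansive,

$$d_{k+1}\le\|x_{k+1}-Sx_k\|+\|x_{k+1}-x_k\|\le d_k+2\lambda_k\|x_k-t_k\|.\tag{13}$$

For large $n$, choose $m\le n$ with $2K\le\sum_{k=m}^n\lambda_k\le2K+1$. Then $m\to\infty$ as $n\to\infty$, and (3) gives $\sum_{k=m}^n\alpha_k\lambda_k\ge1$. Apply (13) from an index minimizing $\|x_k-St_k\|$ on $[m,n]$ up to $n$. We obtain

$$d_n\le\Big(\sum_{k\ge m}\alpha_k\lambda_k\|x_k-St_k\|^2\Big)^{1/2}+(4K+3)\sup_{k\ge m}\|x_k-t_k\|\to0.$$

The conclusion follows from (12) and Theorem 8. $\square$

In two cases (C2) gives convergence of the whole sequence. The proof does not pass through $d_k\to0$. Instead, it builds a Lyapunov function from the weak cluster points. Recall that a closed set is boundedly compact if its bounded subsets are relatively compact in norm.

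**Theorem 10.** *Let the problem be admissible and let* (C2) *hold. If $\Omega^*$ is boundedly compact, or if $S$ is affine, then $\{x_k\}$, $\{y_k\}$, $\{t_k\}$ converge weakly to $x^*$.*

*Proof.* After a translation, $x^*=0$. Then $S0=0$ and $\|x_k\|$ converges. Let $W\subset\Omega^*$ be the set of weak cluster points of $\{x_k\}$.

By (11) and $x_k-t_k\to0$, we have $\sum_{\{k:\,d_k\ge\varepsilon\}}\mu_k<\infty$ for each $\varepsilon>0$. Choose positive $\varepsilon_m\to0$ so slowly that $\sum_{\{k\ge m:\,d_k\ge\varepsilon_m\}}\mu_k\to0$. Let $n(m)$ be the first $n\ge m$ with $d_n<\varepsilon_m$; it exists by Theorem 9(ii). Then

$$\sum_{m\le k<n(m)}\mu_k\to0,\qquad d_{n(m)}\to0,\qquad x_{n(m)}\rightharpoonup0.\tag{14}$$

We claim that there are indices $m'\ge m$ with $Sx_m-x_{m'}\to0$. If $\lambda_k\le1/2$ throughout $[m,n(m))$, then $x_m-x_{n(m)}=o(1)$ by (14), and we take $m'=n(m)$. Otherwise, let $k$ be the first index of this interval with $\lambda_k>1/2$. Then $x_m-x_k=o(1)$ and $\|x_{k+1}-St_k\|\le C\mu_k=o(1)$, and we take $m'=k+1$.

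Let $x_{m_j}\rightharpoonup p\in W$. By the claim, $\|Sx_{m_j}\|-\|x_{m_j}\|\to0$, and along a further subsequence $Sx_{m_j}\rightharpoonup p'\in W$. Passing to the limit in $\|Sv-Sx_{m_j}\|^2\le\|v-x_{m_j}\|^2$ gives

$$\|Sv\|^2-2\langle Sv,p'\rangle\le\|v\|^2-2\langle v,p\rangle,\quad\forall v\in\Omega.\tag{15}$$

Fix $p_0\in W$, choose $p_{i+1}=p_i'$ recursively, and set

$$\Phi(v)=\|v\|^2-2\sup_i\langle v,p_i\rangle.$$

By (15) and (9), $\Phi(St_k)\le\Phi(t_k)\le\Phi(x_k)$. The function $\Phi$ is Lipschitz on bounded sets, and $x_{k+1}$ is within $C\mu_k$ of either $x_k$ or $St_k$. Hence $\Phi(x_{k+1})\le\Phi(x_k)+C\mu_k$. Summing over $[m,n(m))$ and using the convergence of $\|x_k\|$, we get

$$\langle x_m,p_0\rangle\le\sup_i\langle x_{n(m)},p_i\rangle+o(1).\tag{16}$$

If $\Omega^*$ is boundedly compact, then $\{p_i\}$ is relatively compact, and the supremum in (16) tends to $0$ by (14).

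If $S$ is affine, it extends to a linear operator of norm at most one on the closed span of $\Omega$, and $p_i=S^ip_0$. By the mean ergodic theorem, $\bar p_N=N^{-1}\sum_{i<N}p_i$ converges strongly to a fixed point $\bar p$. Moreover, (15) gives $\langle x_n,p_i\rangle\le\langle x_n,p_{i+1}\rangle+Cd_n$. Thus, for all $i$,

$$\langle x_n,p_i\rangle\le\langle x_n,S^i\bar p_N\rangle+CNd_n\le\langle x_n,\bar p\rangle+C\|\bar p_N-\bar p\|+CNd_n.$$

Take $n=n(m)$, let $m\to\infty$, and then let $N\to\infty$. The supremum in (16) has upper limit at most $0$.

In both cases $\limsup_m\langle x_m,p_0\rangle\le0$, which forces $p_0=0$. Thus $W=\{0\}$, and Theorem 8 completes the proof. $\square$

## 4. Further Study

We now show that (C3) is necessary. Until Theorem 15, we assume (C1) and put

$$\sigma_k:=1+\sum_{i<k}\lambda_i,\qquad\sigma_\infty:=\infty.$$

The counterexample repeats a cycle. Small displacements gather a unit vector into a single coordinate of a shift (Lemma 12). The nonexpansive mapping sends this coordinate to a vector that is the same in every cycle, carries it away, and deposits it in a new subspace without loss of norm (Lemma 13). Our first lemma shows that the Solodov–Svaiter step can produce the required displacements.

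**Lemma 11.** *Let $E$ be a separable Hilbert space and let $S_0:E\to E$ be nonexpansive with $S_00=0$. Let $\{v_k\}$ and $\{w_k\}$ be bounded sequences with $v_{k+1}=\alpha_kv_k+\lambda_kS_0w_k$, and put $v_\infty=0$. Suppose that, for some summable positive sequence $\{\beta_i\}$, the numbers $\epsilon_k=\sum_i\beta_ie^{-|\sigma_k-\sigma_i|}$ satisfy*

$$\|w_k-v_k\|^2\le\epsilon_k,\qquad\langle w_k-v_k,v_k-v_j\rangle\le\epsilon_k\min\{1,\sigma_j-\sigma_k\}\quad(k<j\le\infty).\tag{17}$$

*Then there are a separable Hilbert space $H\supset E$, a closed half-space $\Omega\subset H$, a monotone Lipschitz $f:\Omega\to\Omega$, a nonexpansive $S:\Omega\to\Omega$, and $x_0\in\Omega$ such that $0\in\Gamma$ and, for all $\delta,\gamma\in(0,1)$, Algorithm A gives $P_Ex_k=v_k$ and $r(x_k)\ne0$ for every $k$.*

*Proof. Step 1: auxiliary coordinates.* Put $Q=60$, $L=4Q^2$, and

$$h(\tau)=\Big(\sum_i\beta_ie^{-|\tau-\sigma_i|/L}\Big)^{1/2},\qquad h_k=h(\sigma_k),\qquad h_\infty=0.$$

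The function $h$ is positive, bounded, and in $L^2(\mathbb R)$. It satisfies $h(\tau')^2\le e^{|\tau-\tau'|/L}h(\tau)^2$ and $h_k^2\ge\epsilon_k$. For $k<j\le\infty$, write $\ell_{kj}=\min\{L,\sigma_j-\sigma_k\}$.

Define elements of $L^2(\mathbb R)$ by

$$q_\tau=4L^{-1/2}h\,\mathbf 1_{[\tau,\tau+2L]},\qquad c_k=\int_{\sigma_k}^\infty q_\tau\,d\tau,\qquad c_\infty=0.$$

The integral is taken pointwise, and $0\le c_k\le8L^{1/2}h$. We always have $\langle q_\tau,q_{\tau'}\rangle\ge0$. For $\tau,\tau'\in[\sigma_k,\sigma_k+L]$, both supports contain $[\sigma_k+L,\sigma_k+2L]$ and lie in $[\sigma_k,\sigma_k+3L]$. For such $\tau,\tau'$, therefore,

$$\langle q_\tau,q_{\tau'}\rangle\ge16e^{-2}h_k^2\ge2h_k^2,\qquad\|q_\tau\|^2\le32e^3h_k^2\le650h_k^2.$$

Hence $c_k'=(c_{k+1}-c_k)/\lambda_k$ satisfies

$$\|c_k'\|^2\le650h_k^2,\qquad\langle c_k',c_j-c_k\rangle\ge2h_k^2\ell_{kj}.\tag{18}$$

Next put $h_k^*=h_k+(h_{k+1}-h_k)/\lambda_k$ and $b_k=(Q^2+1)h_k^*-Q^2h_k$. Since $|h_k^*-h_k|\le h_k/L$, we have $h_k^*>0$ and $0\le b_k\le2h_k$. Also $h_k-h_j\le h_k\ell_{kj}/L$, so

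$$b_kQ^2(h_j-h_k)\ge-\tfrac12h_k^2\ell_{kj}.\tag{19}$$

In $E_1=E\oplus L^2(\mathbb R)\oplus\mathbb R$, let

$$\xi_k=(v_k,c_k,Q^2h_k),\qquad\Delta_k=(w_k-v_k,c_k',b_k).$$

Put $s_k=Qh_k$, $\xi_\infty=0$, and $s_\infty=0$. From (17)–(19),

$$\|\Delta_k\|^2\le655h_k^2\le\frac{s_k^2}{4},\qquad\langle\Delta_k,\xi_j-\xi_k\rangle\ge\kappa_k:=\frac{\lambda_kh_k^2}{2}>0\quad(k<j\le\infty).\tag{20}$$

Choose $\theta_k\in[0,s_k]$ with $\theta_k(s_k-\theta_k)=\|\Delta_k\|^2$, and put $n_k=(-\Delta_k,s_k-\theta_k)\in E_1\oplus\mathbb R$.

*Step 2: a monotone mapping.* Fix an upper bound $C$ for all the numbers $\|n_k\|$ and $|\langle\Delta_k,\xi_j-\xi_k\rangle|$. Choose recursively a decreasing sequence $\nu_k\in(0,1]$ with

$$2C^2\nu_k\le\kappa_k,\qquad C\nu_k+2C^2\nu_k^2\le\tfrac14\min_{j\le k}s_j^2,\qquad2C\nu_{k+1}\le\nu_k\kappa_k.$$

Prescribe $g(\xi_j,s_j)=(0,s_j)$ for $j\le\infty$, and $g(\xi_k,0)=\nu_kn_k$ for $k<\infty$. We claim that any two of these points $x,y$ satisfy

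$$\langle g(x)-g(y),x-y\rangle-\tfrac14\|g(x)-g(y)\|^2\ge0.\tag{21}$$

This is clear for two points of the first kind. For $(\xi_k,0)$ and $(\xi_j,s_j)$, the left side is at least

$$\nu_k\langle\Delta_k,\xi_j-\xi_k\rangle+\tfrac14s_j^2-2C^2\nu_k^2.$$

This is nonnegative by (20) and the first condition on $\nu_k$ if $j>k$, and by the second condition if $j\le k$. For $(\xi_k,0)$ and $(\xi_j,0)$ with $k<j<\infty$, the left side is at least $\nu_k\kappa_k-C\nu_{k+1}-C^2\nu_k^2\ge0$.

By (21), $g$ is well defined and $x\mapsto x-g(x)/2$ is nonexpansive on these points. Lemma 4 therefore extends $g$ to a monotone, $4$-Lipschitz mapping of $E_1\oplus\mathbb R$, with $g(0)=0$.

*Step 3: the problem.* Let $H=E_1\oplus\mathbb R\oplus\mathbb R$, let $\Omega$ be the half-space where the last coordinate is nonnegative, and let $M=2\sup_ks_k$. Writing $\xi=(v,c,b)$, define

$$f(\xi,s,s')=(g(\xi,s),M),\qquad S(v,c,b,s,s')=\Big(S_0v,\ c,\ \frac{|b|}{Q^2+1}(Q^2,Q,Q)\Big).$$

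Both map $\Omega$ into $\Omega$. The mapping $f$ is monotone and Lipschitz, and $S$ is nonexpansive because $Q^4+2Q^2\le(Q^2+1)^2$. Since $S0=0$ and $f(0)=(0,0,M)$, we have $0\in\Gamma$.

Suppose that $x_k=(\xi_k,s_k,s_k)$. Then $y_k=(\xi_k,0,0)$, $r(x_k)=(0,s_k,s_k)\neq0$, and

$$\langle f(y_k),r(x_k)\rangle\ge Ms_k\ge\|r(x_k)\|^2.$$

So $\eta_k=1$ and $z_k=y_k$. The point $t=(\xi_k+\Delta_k,\theta_k,0)$ lies on the boundary of $\Omega$, and $\langle f(y_k),t-y_k\rangle=0$ by the choice of $\theta_k$. Moreover,

$$x_k-t=\nu_k^{-1}f(y_k)+(M\nu_k^{-1}-s_k)(0,0,-1)$$

is a nonnegative combination of the outer normals of the two half-spaces defining $H_k$. Hence $t_k=t$, and

$$St_k=\big(S_0w_k,\ c_k+c_k',\ h_k^*(Q^2,Q,Q)\big).$$

Now (2) gives $x_{k+1}=(\xi_{k+1},s_{k+1},s_{k+1})$. The lemma follows by induction from $x_0=(\xi_0,s_0,s_0)$. $\square$

Let $D=\mathbb Ra\oplus\ell^2(\mathbb Z)$, where $\|a\|=1$, and let $\{e_i\}$ be the standard basis of $\ell^2(\mathbb Z)$. Let $U$ be the orthogonal operator with $Ua=a$ and $Ue_i=e_{i+1}$.

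**Lemma 12.** *For every $\varepsilon>0$ there are $N\ge3$, unit vectors $p_0=a,p_1,\dots,p_N$ in $D$, and numbers $\omega_1,\dots,\omega_N$ with sum at most $\varepsilon$, such that the following hold with $\Delta_n:=p_n-Up_{n-1}$.*

(i) *$\langle p_n,a\rangle\ge0$ for all $n$, and $p_N=Up_{N-1}$. The vector $p_N$ is orthogonal to $p_0,\dots,p_{N-1}$ and to $Up_0,\dots,Up_{N-2}$.*

(ii) *$\|\Delta_n\|^2\le\omega_n$, and $\langle\Delta_n,Up_{n-1}-y\rangle\le\omega_n$ whenever $y=0$ or $y=Up_j$ with $n\le j<N$.*

*Proof.* For $0\le q<1$, let $b(q)=\sqrt{1-q^2}\sum_{i\ge0}q^ie_{-i}$. These unit vectors have positive inner products, and

$$\langle b(q),b(q')\rangle^2=1-\Big(\frac{q-q'}{1-qq'}\Big)^2,\qquad\langle b(q),U^mb(q')\rangle=(q')^m\langle b(q),b(q')\rangle\quad(m\ge1).\tag{22}$$

Take integers $1\le M<N-1$ and $q\in(0,1)$. Put $\phi_n=n\pi/(2M)$ and $q_n=q(N-1-n)/(N-1-M)$. Define $p_n=U^nu_n$, where

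$$u_n=\begin{cases}\cos\phi_n\,a+\sin\phi_n\,b(q),&0\le n\le M,\\ b(q_n),&M\le n\le N-1,\\ e_0,&n=N.\end{cases}$$

Then $p_{N-1}=e_{N-1}$, $p_N=e_N$, and the $\ell^2$ part of $p_n$ is supported on indices at most $n$. This gives (i).

As the vectors have norm one, $\langle\Delta_n,Up_{n-1}\rangle\le0$. For $n\le j<N$,

$$\langle\Delta_n,Up_j\rangle=\langle u_n-u_{n-1},U^{j+1-n}u_j\rangle.$$

If $n>M$, this is nonnegative by (22), since $q_j\le q_n\le q_{n-1}$. If $n\le M\le j$, it is nonnegative because $\sin\phi_n\ge\sin\phi_{n-1}$. If $n\le j<M$, it equals

$$\langle u_n-u_{n-1},u_j\rangle-(1-q^{j+1-n})(\sin\phi_n-\sin\phi_{n-1})\sin\phi_j,$$

and the first term is nonnegative.

Thus (ii) holds with $\omega_n=\|\Delta_n\|^2+(1-q^M)(\sin\phi_n-\sin\phi_{n-1})$ for $n\le M$, and $\omega_n=\|\Delta_n\|^2$ for $n>M$. If $L_q$ is a Lipschitz constant of $b$ on $[0,q]$, then

$$\sum_n\omega_n\le\frac{\pi^2}{4M}+(1-q^M)+\frac{L_q^2}{N-1-M}.$$

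Choose $M$ large, then $q$ close to $1$, and then $N$ large. $\square$

We next construct the curves along which $S_0$ will move points. Let

$$E=L^2(\mathbb R)\oplus L^2(0,\infty)\oplus D_1\oplus D_2\oplus\cdots,$$

where $D_l$ is a copy of $D$ with distinguished vector $a_l$. Let $U$ act as above on each $D_l$, and as the identity on the first two summands.

Choose smooth, even, nonnegative functions $\psi$ and $\varphi$ with supports $[-1,1]$ and $[-8,8]$, whose derivatives are negative on $(0,1)$ and $(0,8)$, respectively. Normalize $\|\psi\|=1$. The convolutions $\psi*\psi$, $\varphi*\varphi$, and $G:=\varphi*\psi$ are even and nonincreasing on $[0,\infty)$. Also, $G=0$ on $[9,\infty)$ and $G'<0$ on $[2,7]$.

Choose a smooth nonincreasing function $\Theta$ equal to $\pi/2$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. Multiplying $\varphi$ by a constant, we arrange that

$$-G'\ge e^5\max|\Theta'|\quad\text{on }[2,7].\tag{23}$$

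For $\sigma>0$, define $u(\sigma),R(\sigma)\in L^2(\mathbb R)$ and $V(\sigma)\in L^2(0,\infty)$ by

$$u(\sigma)=\psi(\cdot-\log\sigma),\qquad R(\sigma)=\varphi(\cdot-\log\sigma),\qquad V(\sigma)(s)=\sqrt{2\sigma}\,e^{-\sigma s}.$$

Let $\Lambda\ge1+2\sqrt{G(0)}$ be a constant to be fixed, and put $B(\sigma)=R(\sigma)+\Lambda V(\sigma)$. For $\sigma>T>0$, put

$$\zeta=\log\frac{\sigma}{\sigma-T},\qquad\chi=\cos\Theta(\zeta),\qquad m=\sqrt{\Lambda^2-2\chi G(\zeta)},$$

$$X_{T,l}(\sigma)=R(\sigma)+\chi\,u(\sigma-T)+mV(\sigma)+\sin\Theta(\zeta)\,a_{l+1}.$$

Then $\Lambda/2\le m\le\Lambda$, and

$$X_{T,l}(\sigma)=\begin{cases}B(\sigma)+u(\sigma-T),&\zeta\ge9,\\ B(\sigma)+a_{l+1},&\zeta\le4.\end{cases}\tag{24}$$

Let $J_T=\{\sigma>T\mid3\le\zeta\le10\}$. Note that $J_T=TJ_1\subset(T,2T)$.

By a *track* we mean either a curve $X_{T,l}$ or a curve $B(\cdot)+p$, where $p\in\bigoplus_lD_l$ is a unit vector with $\langle p,a_l\rangle\ge0$ for all $l$. Every point of every track has squared norm $\|\varphi\|^2+\Lambda^2+1$. We write $\partial=\partial/\partial\sigma+\partial/\partial\tilde\sigma$.

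**Lemma 13.** *The constant $\Lambda$ can be chosen so that*

$$\partial\langle Z(\sigma),\tilde Z(\tilde\sigma)\rangle\ge0$$

*for all tracks $Z,\tilde Z$ and all arguments $\sigma,\tilde\sigma$ satisfying the following proviso: if one of the two tracks is $X_{T,l}$ and both arguments lie in $J_T$, then $Z=\tilde Z$.*

*Proof.* In this proof, constants depend only on $\psi,\varphi,\Theta$. Dots denote derivatives, and tildes refer to the second track and its argument. From $\langle V,\tilde V\rangle=2\sqrt{\sigma\tilde\sigma}/(\sigma+\tilde\sigma)$ we obtain

$$\partial\langle V,\tilde V\rangle=\frac{(\sigma-\tilde\sigma)^2}{(\sigma+\tilde\sigma)^2\sqrt{\sigma\tilde\sigma}}.\tag{25}$$

*Case 1: $Z=\tilde Z=X_{T,l}$ and $\sigma,\tilde\sigma\in J_T$.* Write $Z=\Lambda V+Y$. Up to a translation in $L^2(\mathbb R)$ and a unitary dilation in $L^2(0,\infty)$, both $V$ and $Y$ are smooth functions of $\sigma/T\in J_1$. The function $m-\Lambda$ and its first two derivatives in this variable are $O(1/\Lambda)$. Hence, on $J_T$, the first derivatives of $V$ and $Y$ are bounded by $C/T$, and the second derivatives by $C/T^2$. Since $Z$ and $V$ have constant norms, (25) gives

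$$\partial\langle Z,\tilde Z\rangle=-\langle\dot Z(\sigma)-\dot Z(\tilde\sigma),Z(\sigma)-Z(\tilde\sigma)\rangle\ge(c\Lambda^2-C\Lambda)\frac{(\sigma-\tilde\sigma)^2}{T^3}.$$

This is nonnegative for large $\Lambda$.

*Case 2: all other situations.* Write $Z=R+\chi u+mV+P$ with $P\in\bigoplus_lD_l$. For a track $B+p$ we take $\chi=0$, $u=0$, and $m=\Lambda$. Then $\partial\langle Z,\tilde Z\rangle$ is the sum of

$$\partial\langle R,\tilde R\rangle+\chi\tilde\chi\,\partial\langle u,\tilde u\rangle+m\tilde m\,\partial\langle V,\tilde V\rangle,\tag{26}$$

the three terms

$$\langle\dot P,\tilde P\rangle,\qquad\tilde\chi\big(\partial\langle R,\tilde u\rangle+\dot\chi\langle u,\tilde u\rangle\big),\qquad\dot\chi\langle u,\tilde R\rangle+\dot m\tilde m\langle V,\tilde V\rangle,\tag{27}$$

and the three terms obtained from (27) by exchanging the tracks.

If $g$ is smooth, even, and nonincreasing on $[0,\infty)$, then $g'(\log s-\log s')(1/s-1/s')\ge0$ for all $s,s'>0$. Therefore $\partial\langle R,\tilde R\rangle$, $\partial\langle u,\tilde u\rangle$, and $\partial\langle R,\tilde u\rangle$ are nonnegative. The first term of (27) is nonnegative because $\dot P$ is a nonnegative multiple of some $a_l$.

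For the second term, suppose that $\dot\chi\langle u,\tilde u\rangle\ne0$, and write $\tilde u=u(s)$. Then $\zeta\in[4,5]$ and $|\log(\sigma-T)-\log s|\le2$, so $\log(\sigma/s)\in[2,7]$. Since $\dot\zeta=-(e^\zeta-1)/\sigma$, (23) gives

$$\partial\langle R,\tilde u\rangle=-G'\Big(\log\frac\sigma s\Big)\Big(\frac1s-\frac1\sigma\Big)\ge\frac{e^5\max|\Theta'|}{\sigma}\ge|\dot\chi|.$$

So the second term is always nonnegative.

The third term vanishes unless $Z=X_{T,l}$ and $\zeta\in[4,9]$. In that event the proviso gives $\tilde\sigma\notin J_T$, so $|\sigma-\tilde\sigma|\ge c(\sigma+\tilde\sigma)$. By (25), the last term of (26) is then at least $c\Lambda^2/\sqrt{\sigma\tilde\sigma}$. On the other hand, $|\dot\chi|+|\dot m\tilde m|\le C/\sigma$, $\langle V,\tilde V\rangle\le2\sqrt{\sigma/\tilde\sigma}$, and $\langle u,\tilde R\rangle=0$ unless $\tilde\sigma\le e^9\sigma$. The third term is therefore at most $C/\sqrt{\sigma\tilde\sigma}$ in absolute value.

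The exchanged terms are treated in the same way. The total is nonnegative for large $\Lambda$. $\square$

From now on $\Lambda$ is fixed, and constants may depend on it. For $\sigma\ge1$ we have $\|\dot B(\sigma)\|\le C$. By (24) and the bounds in Case 1,

$$\|\dot X_{T,l}(\sigma)\|\le C,\qquad\|\ddot X_{T,l}(\sigma)\|\le C(\sigma-T)^{-2}\qquad(\sigma\ge T+1).\tag{28}$$

**Theorem 14.** *Suppose that $\{\alpha_k\}\subset[0,1)$ satisfies* (C1) *but not* (C3). *Then there are a separable Hilbert space $H$, a closed half-space $\Omega$, a monotone Lipschitz $f:\Omega\to\Omega$, a nonexpansive $S:\Omega\to\Omega$ with $\Gamma\ne\emptyset$, and $x_0\in\Omega$ such that, for all $\delta,\gamma\in(0,1)$, the sequence $\{x_k\}$ of Algorithm A has two distinct weak cluster points. Moreover, $r(x_k)\ne0$ for every $k$.*

*Proof. Step 1: the stages.* Apply Lemma 12 in $D_l$ with $\varepsilon=2^{-l}$, obtaining $N_l$, $p_n^l$, $\Delta_n^l$, and $\omega_n^l$. Put $\varepsilon_l=2^{-l}/(N_l+N_{l+1})$.

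There are arbitrarily late intervals of indices on which $\sum\lambda_k$ is as large, and $\sum\mu_k$ as small, as we please. Otherwise there would be $k_0,N,\varepsilon>0$ such that every interval beyond $k_0$ with $\sum\lambda_k\ge N$ has $\sum\alpha_k\lambda_k\ge\varepsilon$. Cutting an arbitrary interval into a part before $k_0$, pieces with $N\le\sum\lambda_k<N+1$, and a remainder would then give (3).

Call $k$ *long* if $\lambda_k\ge1/2$. The other indices have $\lambda_k=\mu_k$, so the intervals just found contain arbitrarily many long indices. Choose successive disjoint intervals $I_1,I_2,\dots$ such that $I_l$ begins with a long index, contains at least $N_l+2/\varepsilon_l$ long indices, and satisfies $\sum_{k\in I_l}\mu_k\le\varepsilon_l$. Let $k(l,1)<\dots<k(l,N_l)$ be its first $N_l$ long indices, and put $T_l=\sigma_{k(l,N_l)}-1$. We take the intervals so late that

$$\sigma_{k(1,1)}\ge e^{12},\qquad\sigma_{k(l+1,1)}\ge2T_l.$$

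*Stage $l$* consists of the indices $k(l,1)\le k<k(l+1,1)$. For $T\ge e^{12}-1$ we have $\zeta>10$ on $(T,T+2]$, so $J_T\subset(T+2,2T)$.

*Step 2: the mapping $S_0$.* Define $w_k$ according to four types of indices:

- (a) If $k<k(1,1)$, then $w_k=B(\sigma_k)+a_1$.
- (b) If $k=k(l,n)$, then $w_k=B(\sigma_k)+p_n^l$.
- (c) If $k(l,n)<k<k(l,n+1)$ with $n<N_l$, then $w_k=B(\sigma_k)+Up_n^l$.
- (d) If $k(l,N_l)<k<k(l+1,1)$, then $w_k=X_{T_l,l}(\sigma_k)$.

Call $k$ an *exit index* if $k(l,N_l-1)<k\le k(l,N_l)$ for some $l$. In that case $w_k=B(\sigma_k)+p^l_{N_l}$ by Lemma 12(i).

Attach a track $Z_k$ to each index. For an exit index of stage $l$, let $Z_k=X_{\sigma_k-1,l}$. For type (d), let $Z_k=X_{T_l,l}$. In the remaining cases $w_k$ has the form $B(\sigma_k)+p$, and we let $Z_k=B+Up$. Thus $Z_k(\sigma_k)=B(\sigma_k)+u(1)$ for exit indices, and $Z_k(\sigma_k)=Uw_k$ for all others. We claim that

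$$\langle w_k,w_j\rangle\le\langle Z_k(\sigma_k),Z_j(\sigma_j)\rangle\le\langle Z_k(\sigma_k+1),Z_j(\sigma_j+1)\rangle.\tag{29}$$

If neither index is an exit index, the first inequality is an equality. If exactly one is, it holds because $p^l_{N_l}$ is orthogonal to the other point, by Lemma 12(i), whereas $u(1)$ has a nonnegative inner product with every point of every track. If both are, it holds because $\langle u(1),B(\sigma)\rangle\ge0$ and $\|u(1)\|=1$.

For the second inequality, apply Lemma 13 at $\sigma_k+s$ and $\sigma_j+s$ for $0\le s\le1$. To check the proviso, suppose that $Z_k=X_{T,l}$ and both arguments lie in $J_T$. Then $k$ is not an exit index, since an exit index has $\sigma_k+s\le T+2$. So $k$ has type (d) and $T=T_l$. It follows that $T_l+1<\sigma_j<2T_l$. Hence $j$ has type (d) in the same stage, and $Z_j=Z_k$.

All the vectors in (29) have the same norm. Consequently the assignment

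$$S_0w_k=Z_k(\sigma_k+1),\qquad S_00=0$$

is well defined and nonexpansive. Extend it to $E$ by Lemma 4.

*Step 3: the orbit.* Put $\hat v_k=w_k-\Delta_n^l=B(\sigma_k)+Up^l_{n-1}$ if $k=k(l,n)$, and $\hat v_k=w_k$ otherwise. We estimate the defects

$$\rho_k=\alpha_k\hat v_k+\lambda_kS_0w_k-\hat v_{k+1}.$$

For type (b), $\hat v_{k+1}=Z_k(\sigma_k+\lambda_k)$, so $\|\rho_k\|\le C\alpha_k=C\mu_k$. For type (c), $\hat v_{k+1}-\hat v_k=B(\sigma_{k+1})-B(\sigma_k)$, so $\|\rho_k\|\le C\lambda_k=C\mu_k$.

For type (d), $\hat v_k=Z_k(\sigma_k)$ and $\hat v_{k+1}=Z_k(\sigma_k+\lambda_k)$. At the last index of the stage, the latter identity follows from (24). Thus $\rho_k$ is a linear interpolation error, and (28) gives

$$\|\rho_k\|\le C\alpha_k\lambda_k(\sigma_k-T_l)^{-2}.$$

Inside $I_l$ this is at most $C\mu_k$. After $I_l$ we have $\sigma_k-T_l\ge1/\varepsilon_l$, and comparison with an integral bounds the sum of these terms by $C\varepsilon_l$. Altogether,

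$$\sum_{k\text{ in stage }l}\|\rho_k\|\le C\varepsilon_l.\tag{30}$$

Now let $v_0=\hat v_0$ and $v_{k+1}=\alpha_kv_k+\lambda_kS_0w_k$, and put $v_\infty=0$. The sequence $\{v_k\}$ is bounded, and

$$\|v_k-v_j\|\le C\min\{1,\sigma_j-\sigma_k\}\quad(k<j\le\infty).\tag{31}$$

We have $v_{k+1}-\hat v_{k+1}=\alpha_k(v_k-\hat v_k)+\rho_k$ and $\alpha_k\le e^{-\lambda_k}$. Since $\sum_k\|\rho_k\|<\infty$,

$$\|v_k-\hat v_k\|\le3\sum_i\|\rho_i\|e^{-|\sigma_k-\sigma_i|}\to0.\tag{32}$$

The $D_l$ component of $\rho_k$ vanishes outside stages $l-1$ and $l$ (outside stage $1$ if $l=1$). So the same recursion, with (30) and the choice of $\varepsilon_l$, gives

$$\|P_{D_l}(v_j-\hat v_j)\|\le C2^{-l}/N_l,\quad\forall j.\tag{33}$$

*Step 4: verification of (17).* If $k$ is not of type (b), then $w_k-v_k=\hat v_k-v_k$, which is controlled by (31) and (32).

If $k=k(l,n)$, then $w_k-v_k$ contains the additional term $\Delta_n^l\in D_l$, and $\sigma_j-\sigma_k\ge1/2$ for $j>k$. The $D_l$ component of $\hat v_k$ is $Up^l_{n-1}$. For $j>k$, that of $\hat v_j$ is either $0$ or $Up_i^l$ with $n\le i<N_l$. By Lemma 12(ii) and (33),

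$$\|\Delta_n^l\|^2\le\omega_n^l,\qquad\langle\Delta_n^l,v_k-v_j\rangle\le\omega_n^l+C2^{-l}/N_l\quad(k<j\le\infty).$$

Hence (17) holds, for a sufficiently large $C$, with

$$\beta_k=C(\|\rho_k\|+2^{-k})+\begin{cases}C(\omega_n^l+2^{-l}/N_l),&k=k(l,n),\\0,&\text{otherwise.}\end{cases}$$

This sequence is summable. Lemma 11 now provides a problem of the required kind with $P_Ex_k=v_k$ and $r(x_k)\ne0$.

*Step 5: two cluster points.* We have $B(\sigma)\rightharpoonup0$ as $\sigma\to\infty$, and $a_l\rightharpoonup0$. Also $\alpha_{k(l,N_l)}\le\varepsilon_l\to0$. By (24) and (32), as $l\to\infty$,

$$v_{k(l,1)}=B(\sigma_{k(l,1)})+a_l+o(1)\rightharpoonup0,$$

$$v_{k(l,N_l)+1}=B(\sigma_{k(l,N_l)+1})+u(1+\lambda_{k(l,N_l)})+o(1)\rightharpoonup u(2)\ne0.$$

The bounded sequence $\{x_k\}$ therefore has two distinct weak cluster points. $\square$

We can now state the characterization.

**Theorem 15.** *Fix $\delta,\gamma\in(0,1)$ and $\{\alpha_k\}\subset[0,1)$. Below, "always" means for every admissible problem and every starting point of Algorithm A.*

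(i) *The means $\bar x_n$ always converge weakly to a point of $\Gamma$ if and only if* (C1) *holds.*

(ii) *The sequence $\{x_k\}$ always has a weak cluster point in $\Gamma$ if and only if* (C2) *holds.*

(iii) *The sequence $\{x_k\}$ always converges weakly to a point of $\Gamma$ if and only if* (C3) *holds.*

(iv) *Within the problems for which $\Omega^*$ is boundedly compact, or those for which $S$ is affine, $\{x_k\}$ always converges weakly to a point of $\Gamma$ if and only if* (C2) *holds.*

*All four statements remain true if only monotone Lipschitz mappings $f:\Omega\to\Omega$ are allowed.*

*Proof.* Sufficiency is contained in Theorems 9 and 10.

If (C1) fails, take $H=\Omega=\mathbb R$, $f=0$, $S=0$, and $x_0=1$. Then $\Gamma=\{0\}$, while $\bar x_n\ge\lambda_0/\sum_k\lambda_k>0$. This proves necessity in (i).

If (C2) fails, take $H=\Omega=\mathbb R^2$, $f=0$, $x_0\ne0$, and let $S$ be the rotation by $\pi/2$. Then $\Gamma=\{0\}$ and $\|x_{k+1}\|^2=(1-2\alpha_k\lambda_k)\|x_k\|^2$. Each factor is at least $1/2$ and $\sum\alpha_k\lambda_k<\infty$, so $\inf_k\|x_k\|>0$. This proves necessity in (ii) and (iv), and also in (iii) when (C1) fails.

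The remaining case of (iii) is Theorem 14. $\square$

## 5. Conclusions

For monotone Lipschitz variational inequalities coupled with a nonexpansive mapping and having a common solution, (C3) is exactly the condition under which the method of [6] always converges weakly to such a solution. It lies strictly between the hypothesis of [6] and the Groetsch–Reich condition (C2). The latter is exact when the solution set of the variational inequality is boundedly compact or the nonexpansive mapping is affine. The necessity proof uses the particular form of the Solodov–Svaiter step, and we make no claim that (C3) is necessary for extragradient methods with a fixed step size.
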